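\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title[Limits of Builder Decentralization]{Limits of Builder Decentralization in Permissionless Order Flow and Block-Building Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether some design of the order flow auction (OFA) and of proposer-builder separation (PBS) can keep block building decentralized when identities are free. The number of builders is Poisson with mean $\lambda$, and their capabilities are private and independent, with a nonincreasing density. We consider Bayes--Nash equilibria of all anonymous protocols that pay no subsidy and sell at least a fixed fraction of the blocks.
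Suppose first that no builder expects a loss given its rivals' types. If order flow is worth the same fraction of the block to every builder, the effective number of builders is bounded independently of $\lambda$. The builders outside the top $r$ win with probability at most $Ce^{-c\sqrt r}$, and the square root is optimal. If that fraction varies with a builder's specialty in a Lipschitz way, the effective number is $\mathcal O(\lambda^{1/2})$, and a new OFA attains this order in an explicit market.
Finally, for a common fraction and uniform capabilities, allowing losses while keeping total payments bounded raises the optimal order to $\lambda^{2/3}$.
\end{abstract}

\maketitle

\section{Introduction}

Under proposer-builder separation (PBS), a validator sells the right to assemble its block to a specialized builder, who collects the block's maximal extractable value (MEV). In an order flow auction (OFA), users sell to the same builders the right to execute their orders. On Ethereum, a few builders produce most of the blocks \cite{YNZ,ZLZSW}.

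Ma, Tang and Yao \cite{MTY} model the two auctions jointly. A builder earns $f$ from the block, and a further $v$ if it also wins the order. Each auction is won with probability proportional to the builder's expected bid. For two builders with the same ratio $v/f$, they show that the stronger one pays less relative to its MEV, which favors centralization.

This is a statement about one pair of auction rules. A protocol designer needs to know whether other rules would do better. We answer this question, up to constant factors, in a model where the rules are arbitrary and entry is open.

\smallskip
\paragraph{\textbf{Open Entry}}
A permissionless protocol cannot tell how many builders stand behind the bids it receives. This defeats the obvious remedy, a lottery among many builders, since a strong builder can enter it under many names. In the game of \cite{MTY}, for instance, a large number of very small bids would win the block almost for free. The protocol can respond statistically, by changing prices or allocations when the bids look too numerous or too similar. The question is how much such responses can achieve.

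\smallskip
\paragraph{\textbf{Measuring Decentralization}}
We use the \emph{effective number of builders} $\cN$, a normalized inverse of the Herfindahl index, which equals $n$ when $n$ builders share the market equally. The builders form a Poisson population of mean size $\lambda$. Each has a private capability, drawn from a nonincreasing density, and a private specialty that determines $v/f$. An equilibrium of an anonymous protocol is \emph{admissible} if nobody is subsidized and nobody expects a loss given the types of its rivals. The no-loss condition holds, for example, when a builder pays only upon winning the block, and at most its value.

\smallskip
\paragraph{\textbf{Main Contributions}}
The bounds on $\cN$ below concern equilibria that sell at least a fixed fraction of the blocks.
\begin{enumerate}
\item \emph{With a common ratio $v/f$, every admissible design is an oligopoly.} The builders outside the top $r$ win with probability at most $Ce^{-c\sqrt r}$, so $\cN=\mathcal O(1)$ (Theorem~\ref{thm:main}). The constants do not depend on the protocol, the equilibrium, the density or $\lambda$. The square root is optimal (Proposition~\ref{prop:sharp}). A similar bound on profits holds for every distribution of capabilities (Proposition~\ref{prop:profit}).

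\item \emph{With heterogeneous ratios, an OFA can decentralize the market, but only up to order $\sqrt\lambda$.} If values are Lipschitz in the specialty, every admissible design has $\cN=\mathcal O(\sqrt\lambda)$. This improves to $\mathcal O(\log\lambda)$ for exponential capabilities and to $\mathcal O(1)$ for Pareto capabilities (Theorem~\ref{thm:two}). In an explicit market with uniform capabilities, we construct an admissible design that sells almost every block and reaches order $\sqrt\lambda$ (Theorem~\ref{thm:design}). It rations the order flow according to a discrete Hilbert transform of the bids.

\item \emph{Allowing losses changes the order of magnitude.} For a common ratio and uniform capabilities, if the no-loss condition is replaced by voluntary participation and a fixed, large enough bound on total payments, the optimal order of $\cN$ is $\lambda^{2/3}$ (Theorem~\ref{thm:loss}).
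\end{enumerate}

All the upper bounds come from one deviation. A strong builder imitates several weaker builders whose types it draws at random. The imitations are hidden by the natural fluctuations of the population, so each does about as well as a real builder would.

\smallskip
\paragraph{\textbf{Related Literature}}
Builder centralization under particular auction formats is analyzed in \cite{CJO,GPR,MTY}; see also \cite{BGR}. Arnosti and Weinberg \cite{AW} show that cost differences produce an oligopoly in the all-pay proportional contest. Bidding under false names, also called a Sybil attack, is studied in \cite{YSM}, and in Bayesian settings in \cite{GLT,MD}.

The closest work is by Pan, Mazorra, Schlegel and Mamageishvili \cite{PMSM}. For one-dimensional values, they prove that the second-price auction is the only symmetric, non-wasteful mechanism with normalized payments that is both truthful and Sybil-proof ex post. They also show that this impossibility fails in the Bayesian setting, by exhibiting a lottery among the highest bidders. This leaves open how far Bayesian mechanisms can spread the allocation. Theorem~\ref{thm:main} shows that admissible ones gain only a constant factor in one dimension, while Theorem~\ref{thm:design} shows that an unbounded number of builders is possible in two. The Sybil condition in \cite{PMSM} keeps the deviator's truthful bid, whereas our equilibrium condition allows any set of bids.

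In a procurement setting, Garimidi, Neuder and Roughgarden \cite{GNR} give a contest that is Sybil-proof but exposes bidders to losses, and a paid-as-bid rule that avoids losses but is not Sybil-proof. The paper \cite{contests} classifies the Sybil-proof members of a two-parameter family of contests, and finds participation ceilings for all of them except the all-pay proportional one. Our bounds place no restriction on the form of the allocation or payment rule.

\medskip
{\bf Organization of the paper}:
Section~\ref{sc2} sets up the model. Section~\ref{sc3} develops the imitation argument and applies it to a common ratio. Heterogeneous ratios are treated in Section~\ref{sc4}, and losses in Section~\ref{sc5}. Section~\ref{sc6} concludes. Two constructions are verified in the appendices.

\section{The OFA and PBS Models with Open Entry}\label{sc2}

Section~\ref{sc21} describes the builders, and Section~\ref{sc22} the designs under consideration. We use the following notation.
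\begin{itemize}
\item $\I(\cdot)$ is an indicator, $z^+=\max\{z,0\}$, and $\delta_\theta$ is the unit mass at $\theta$. Finite multisets are written as sums of unit masses.
\item $C$ and $c$ are positive absolute constants that may change from line to line. A subscript indicates dependence on a parameter.
\end{itemize}

\subsection{Builders}\label{sc21}
One block and one order are for sale. Let $x$ be the probability that a builder wins the block, $y\le x$ the probability that it wins both the block and the order, and $p$ its expected payment to users and validator together. As in \cite{MTY}, its utility is
\[
fx+vy-p .
\]
The game in \cite{MTY} has $x_i=h_i/\sum_jh_j$, $y_i=x_i^2$ and $p_i=h_ix_i$, where $h_i$ is the expected bid.

Each builder has a \emph{capability} $a\ge0$ with distribution $F$, and an independent \emph{specialty} $\kappa$, uniform on $[0,1]$. Its values are
\[
f=a\varphi(\kappa),\qquad v=a\psi(\kappa).
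\]

\begin{assumption}\label{as:pop}
The number of builders is Poisson with mean $\lambda\ge2$. Their pairs $(a,\kappa)$ are independent, and each builder observes only its own.
\end{assumption}

\begin{assumption}\label{as:val}
We have $1\le\varphi\le\varphi+\psi\le2$, and both $\varphi$ and $\varphi+\psi$ are $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:dens}
$F$ has a nonincreasing density on $[0,\infty)$.
\end{assumption}

These assumptions are in force unless stated otherwise. We say that the builders have a \emph{common ratio} if $\varphi$ and $\psi$ are constant.

\begin{remark}
{\em Assumption~\ref{as:pop} is Myerson's model of population uncertainty \cite{Mye98}. Assumption~\ref{as:val} implies $v\le f$, as assumed in \cite{MTY}, and it allows every common ratio $v/f\in[0,1]$. Assumption~\ref{as:dens} covers the uniform distribution on $[0,1]$, the exponential distribution, and the Pareto distributions $1-F(a)=(1+a)^{-\nu}$.}
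\end{remark}

The \emph{standing} of a builder is $s=\lambda(1-F(a))$, its expected number of stronger rivals. Write $a(s)$ for the capability at standing $s$. By Assumption~\ref{as:dens},
\begin{equation}\label{eq:convex}
a(\cdot)\text{ is convex and strictly decreasing on }(0,\lambda],\qquad a(\lambda)=0 .
\end{equation}
A \emph{type} is a point $\theta=(s,\kappa)$ of $\Theta=(0,\lambda]\times[0,1]$. The builders' types form a Poisson process $\eta$ of unit intensity on $\Theta$. The rivals of any given builder are also distributed as $\eta$. We label the types $\theta_1,\theta_2,\dots$ from strongest to weakest, and put $\eta_{-i}=\eta-\delta_{\theta_i}$.

\subsection{Designs and Equilibrium}\label{sc22}
A \emph{design} is a measurable map $(\theta,\xi)\mapsto(x,y,p)(\theta,\xi)$. It gives the outcome of a report $\theta$ when the other reports form the finite multiset $\xi$. We require $0\le y\le x$, and that the values of $x$ over all the reports add up to at most one. The utility that type $\tau$ derives from this outcome, and its expected utility when truthful, are
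\[
u_\tau(\theta,\xi)=f(\tau)x(\theta,\xi)+v(\tau)y(\theta,\xi)-p(\theta,\xi),
\qquad U(\tau)=\E\,u_\tau(\tau,\eta).
\]

\begin{definition}
A design is \emph{admissible} if it satisfies the following conditions.
\begin{enumerate}
\item[(D1)] Equilibrium with free identities: for all $k\ge1$ and $\tau,\vartheta_1,\dots,\vartheta_k\in\Theta$,
\[
U(\tau)\ge\sum_{j=1}^k\E\,u_\tau\Big(\vartheta_j,\ \eta+\sum_{l\ne j}\delta_{\vartheta_l}\Big).
\]
\item[(D2)] No loss: $u_\theta(\theta,\xi)\ge0$ for all $\theta$ and $\xi$.
\item[(D3)] No subsidy: $p\ge0$.
\end{enumerate}
\end{definition}

Conditions (D2) and (D3) give $0\le p(\theta,\xi)\le2a(s)$, so these expectations are finite.

\begin{remark}\label{rem:rev}
{\em Consider any protocol that treats identities symmetrically, with any number of rounds and any division of payments between users and validator. Take a Bayes--Nash equilibrium. As usual in Poisson games, this is a single strategy assigning a plan to each type. The plan may be random and may use several identities. Let $(x,y,p)(\theta,\xi)$ be the resulting expected outcome of type $\theta$ against the types $\xi$. Then (D1) holds, because a builder can run independent copies of the plans of $\vartheta_1,\dots,\vartheta_k$. This is the revelation principle with Sybils; compare \cite[Section 5]{PMSM}.

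Condition (D2) averages over the randomness of the protocol, so it allows unlucky losses. It rules out losses in expectation against a particular profile of rivals. All-pay contests, and OFAs with nonrefundable fees, can violate it.}
\end{remark}

The \emph{market share} of builder $i$ is $x_i=x(\theta_i,\eta_{-i})$. Define
\[
\alpha=\E\sum_ix_i,\qquad H=\E\sum_ix_i^2,\qquad \cN=\frac{\alpha^2}{H}.
\]
Thus $\alpha$ is the probability that the block is sold, which we assume is positive, and $H$ is the expected Herfindahl index. An unsold block is built by the validator. By the Cauchy--Schwarz inequality, every random set $\mathcal B$ of builders satisfies
\begin{equation}\label{eq:cs}
\E\sum_{i\in\mathcal B}x_i\le\sqrt{H\,\E|\mathcal B|}.
\end{equation}

\section{Analysis of the Builders' Incentives}\label{sc3}

Section~\ref{sc31} bounds a builder's utility from above and from below. Section~\ref{sc32} compares the two bounds when the ratio is common.

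\subsection{Two Bounds on Utility}\label{sc31}
For $\theta=(s,\kappa)$, the value of an outcome per unit of capability is
\[
Q(\theta,\xi)=\varphi(\kappa)x(\theta,\xi)+\psi(\kappa)y(\theta,\xi).
\]
Note that $x\le Q\le2x$. Put $Q_i=Q(\theta_i,\eta_{-i})$ and
\[
q(s)=\int_0^1\E\,Q((s,\kappa),\eta)\,d\kappa,\qquad \bar U(s)=\int_0^1U(s,\kappa)\,d\kappa .
\]
Suppose that $\tau$ has standing $t$, and either has the same specialty as $\theta$ or the ratio is common. Then
\begin{equation}\label{eq:mimic}
u_\tau(\theta,\xi)=u_\theta(\theta,\xi)+(a(t)-a(s))\,Q(\theta,\xi).
\end{equation}
With a common ratio, (D1) for $k=1$ also gives $U(s,\kappa)=\bar U(s)$ for every $\kappa$.

We use the Mecke equation \cite[Theorem 4.4]{LP}. For bounded measurable $G$, it states that
\begin{equation}\label{eq:mecke}
\E\sum_{i_1,\dots,i_k\text{ distinct}}G(\theta_{i_1},\dots,\theta_{i_k},\eta)
=\int_{\Theta^k}\E\,G\Big(\vartheta_1,\dots,\vartheta_k,\eta+\sum_j\delta_{\vartheta_j}\Big)\,d\vartheta .
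\end{equation}
In particular, the integral of $q$ over an interval is the expected sum of $Q_i$ over the builders with standing in that interval. Hence $\int_0^\lambda q\le2$. Also $q\le2$.

The upper bound is the envelope argument of \cite{Mye81}, combined with convexity.

\begin{lemma}\label{lem:env}
Assume (D1) and (D3). Then $q$ is nonincreasing, and for $0<t<s\le\lambda$,
\begin{equation}\label{eq:env}
\bar U(t)\le(a(t)-a(s))\Big(q(t)+\frac1{s-t}\int_s^\lambda q\Big).
\end{equation}
In particular, for $t\le\lambda/2$,
\begin{equation}\label{eq:env2}
\bar U(t)\le\frac{4\,(a(t)-a(2t))}{t}.
\end{equation}
\end{lemma}

\begin{proof}
Apply (D1) with $k=1$ to the types $(t,\kappa)$ and $(s,\kappa)$ in both directions. Using \eqref{eq:mimic} and integrating over $\kappa$, we get
\begin{equation}\label{eq:ic}
(a(t)-a(s))\,q(s)\le\bar U(t)-\bar U(s)\le(a(t)-a(s))\,q(t).
\end{equation}
So $q$ is nonincreasing. Also $\bar U(\lambda)\le0$, by (D3) and $a(\lambda)=0$.

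By \eqref{eq:convex}, the function $a$ is Lipschitz on $[s,\lambda]$ with constant $(a(t)-a(s))/(s-t)$. Sum the upper bound in \eqref{eq:ic} over a partition of $[s,\lambda]$ and let the mesh tend to zero. This gives
\[
\bar U(s)\le\frac{a(t)-a(s)}{s-t}\int_s^\lambda q .
\]
Together with \eqref{eq:ic}, this proves \eqref{eq:env}. For \eqref{eq:env2}, take $s=2t$ and use $tq(t)\le\int_0^\lambda q\le2$.
\end{proof}

The lower bound says that a builder can collect the payoffs of about $k$ typical members of any large class of weaker builders.

\begin{lemma}\label{lem:clone}
Assume (D1). Let $\tau\in\Theta$ and $k\ge1$. Let $A\subset\Theta$ have area $T>0$, with $p$ bounded for reports in $A$. Put $N=\eta(A)$ and $\Lambda=\prod_{j=1}^{k-1}\frac{N-j}{T}$. Then
\begin{equation}\label{eq:clone0}
U(\tau)\ge\frac kT\,\E\Big[\Lambda\sum_{\theta_i\in A}u_\tau(\theta_i,\eta_{-i})\Big].
\end{equation}
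Call $A$ \emph{sparse} if $N<(1-\frac1{2k})T$. This has probability at most $e^{-T/(8k^2)}$. If $k\ge2$, $T\ge2k^2$, and $u_\tau(\theta,\xi)\ge g(\theta,\xi)\ge0$ for all $\theta\in A$ and all $\xi$, then
\begin{equation}\label{eq:clone}
\E\Big[\I(A\text{ is not sparse})\sum_{\theta_i\in A}g(\theta_i,\eta_{-i})\Big]\le\frac{eT}{k}\,U(\tau).
\end{equation}
\end{lemma}

\begin{proof}
Average (D1) over $(\vartheta_1,\dots,\vartheta_k)\in A^k$. By symmetry and \eqref{eq:mecke}, the right side becomes $kT^{-k}$ times the expected sum of $u_\tau(\theta_{i_1},\eta_{-i_1})$ over ordered $k$-tuples of distinct builders in $A$. Each builder in $A$ comes first in $(N-1)\cdots(N-k+1)$ tuples. This proves \eqref{eq:clone0}.

The probability estimate is the Chernoff bound $\PP(N\le(1-z)T)\le e^{-z^2T/2}$.

If $A$ is not sparse and $T\ge2k^2$, then $N-k\ge(1-1/k)T$. Hence $\Lambda\ge(1-1/k)^{k-1}\ge1/e$. Since $\Lambda\ge0$ whenever $N\ge1$, \eqref{eq:clone} follows from \eqref{eq:clone0}.
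\end{proof}

\subsection{Builders with a Common Ratio}\label{sc32}
We can now prove the main impossibility result.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Under Assumptions~\ref{as:pop}--\ref{as:dens} with a common ratio, every admissible design satisfies
\begin{equation}\label{eq:tail}
\E\sum_{i>r}x_i\le Ce^{-c\sqrt r}\qquad\text{for all integers }r\ge1,
\end{equation}
and
\[
\cN\le C\log^2(2/\alpha).
\]
\end{theorem}

\begin{proof}
Let $k=160$ and $c_0=1/(4k)$. The quantity
\[
K=\sup_{0<s\le\lambda}q(s)e^{c_0\sqrt s}
\]
is finite. We claim that $K<4e^4$. The idea is to apply the imitation argument where the supremum is nearly attained, since slightly stronger builders earn relatively little there.

Suppose that $K\ge4e^4$, and choose $s$ with $q(s)e^{c_0\sqrt s}\ge K/2$. Since $q\le2$, we have $c_0\sqrt s\ge4$. Put
\[
T=\sqrt s/c_0,\qquad s'=s-T,\qquad t=s-2T,\qquad \Delta=a(t)-a(s').
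\]
Then $64k^2\le T\le s/4$, so $t>0$ and $\Delta>0$. Moreover $c_0(\sqrt s-\sqrt{s'})\le1$ and $c_0(\sqrt s-\sqrt t)\le2$.

By the choice of $s$, we have $q(z)\le2q(s)e^{c_0(\sqrt s-\sqrt z)}$ for every $z\in(0,\lambda]$. Therefore $q(t)\le2e^2q(s)$, and
\[
\int_{s'}^\lambda q\le2q(s)\,e^{c_0(\sqrt s-\sqrt{s'})}\,\frac{2(1+c_0\sqrt{s'})}{c_0^2}\le5e\,Tq(s).
\]
Since $2e^2+5e<29$, Lemma~\ref{lem:env} gives
\begin{equation}\label{eq:29}
\bar U(t)\le29\,\Delta\,q(s).
\end{equation}

Now take $A=(s',s]\times[0,1]$, and a type $\tau$ of standing $t$. By \eqref{eq:mimic} and (D2), Lemma~\ref{lem:clone} applies with $g=\Delta Q$. When $A$ is sparse we use $\sum_iQ_i\le2$. With \eqref{eq:29} and $T/(8k^2)=2c_0\sqrt s$, we obtain
\[
Tq(s)\le\int_{s'}^sq=\E\sum_{\theta_i\in A}Q_i\le\frac{29e}{k}\,Tq(s)+2e^{-2c_0\sqrt s}.
\]
As $29e/k<1/2$ and $T\ge4$, it follows that $q(s)\le e^{-2c_0\sqrt s}$. Then $K\le2$, a contradiction. This proves the claim.

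If some builder $i>r$ has standing at most $r/2$, then more than $r$ builders do. By the Chernoff bound, this has probability at most $(e/4)^{r/2}$. Hence
\[
\E\sum_{i>r}x_i\le(e/4)^{r/2}+4e^4\int_{r/2}^\infty e^{-c_0\sqrt z}\,dz,
\]
which gives \eqref{eq:tail}.

Finally, choose $r$ of order $\log^2(2/\alpha)$ so that the right side of \eqref{eq:tail} is at most $\alpha/2$. By \eqref{eq:cs}, $\alpha/2\le\sqrt{rH}$, that is, $\cN\le4r$.
\end{proof}

A second-price auction for the block and the order together is admissible, and has $\cN=\alpha=1-e^{-\lambda}$. So, in the setting of the theorem and for $\alpha$ bounded below, no design improves on it by more than a constant factor.

The next result shows that the square root in \eqref{eq:tail} cannot be improved. Its proof is in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Fix a common ratio. For every integer $r\ge1$, there are $\lambda$, a distribution $F$ satisfying Assumption~\ref{as:dens}, and an admissible design such that
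\[
\alpha\ge1-e^{-\sqrt r}\qquad\text{and}\qquad\E\sum_{i>r}x_i\ge e^{-18\sqrt r}.
\]
\end{proposition}

For profits, Assumption~\ref{as:dens} is unnecessary. An arbitrary distribution on $[0,\infty)$ is represented, through its quantiles, by a nonincreasing function $a:(0,\lambda]\to[0,\infty)$.

\begin{proposition}\label{prop:profit}
Suppose that the ratio is common, and let $F$ be arbitrary. Every admissible design satisfies
\[
\bar U(s)\le C\,a(s/2)\,e^{-c\sqrt s}\qquad\text{for }0<s\le\lambda .
\]
In particular, if capabilities are at most $1$ and $0<\epsilon\le1$, the expected number of builders with $U\ge\epsilon$ is at most $C\log^2(2/\epsilon)$.
\end{proposition}

\begin{proof}
Let $V=a(s/2)$. By \eqref{eq:ic}, which does not use Assumption~\ref{as:dens}, $\bar U$ is nonincreasing. By (D3), $\bar U(s/2)\le2V$. So we may assume that $T=\sqrt s\ge72$.

For $s/2\le t\le s-T$, apply Lemma~\ref{lem:clone} to a type of standing $t$, with $k=6$, $A=(t,t+T]\times[0,1]$ and $g(\theta,\xi)=u_\theta(\theta,\xi)$. The sum of $g$ over the builders in $A$ is at most $2V$, and its mean is at least $T\bar U(t+T)$. Hence
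\[
\bar U(t+T)\le\tfrac12\bar U(t)+Ve^{-T/288}.
\]
Iterating $\lfloor T/2\rfloor$ times from $t=s/2$ gives $\bar U(s)\le2V\big(2^{-\lfloor T/2\rfloor}+e^{-T/288}\big)$. The last assertion follows because standings have unit intensity.
\end{proof}

Thus the number of builders who can cover an operating cost $\epsilon$ grows at most like the square of $\log(1/\epsilon)$.

\section{Builders with Heterogeneous Ratios}\label{sc4}

When $v/f$ varies, builders no longer agree on what an outcome is worth, and imitation can be costly. Section~\ref{sc41} bounds what a design can gain from this. Section~\ref{sc42} gives a design that attains the bound.

\subsection{A Bound for All Admissible Designs}\label{sc41}
A builder can still imitate weaker builders of a nearby specialty. How near they must be depends on how quickly capability falls with standing.

\begin{theorem}\label{thm:two}
Under Assumptions~\ref{as:pop}--\ref{as:dens}, let $m$ be a positive integer such that
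\begin{equation}\label{eq:gap}
a(2t)\le\Big(1-\frac{2L}m\Big)a(t)\qquad\text{whenever }m\le t\le\lambda/2 .
\end{equation}
Then every admissible design has $\cN\le C\alpha^{-4}m$. In particular:
\begin{enumerate}
\item $\cN\le C\alpha^{-4}(1+\sqrt{L\lambda})$ for every such $F$;
\item $\cN\le C\alpha^{-4}(1+L\log\lambda)$ if $F$ is exponential;
\item $\cN\le C_\nu\,\alpha^{-4}(1+L)$ if $1-F(a)=(1+a)^{-\nu}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Divide the standings into layers $(2t,4t]$, where $4t=\lambda,\lambda/2,\lambda/4,\dots$. Divide the specialties into $m$ intervals $J$ of length $1/m$. A layer then consists of $m$ cells $A_J=(2t,4t]\times J$, each of area $T=2t/m$.

Fix a layer with $T\ge64$, so that $t\ge m$. Put $\Delta=a(t)-a(2t)$ and $k=\lceil T^{1/4}\rceil$. Then $k\ge2$, $2k^2\le T$ and $T/(8k^2)\ge\sqrt T/32$.

Let $\tau=(t,\kappa)$ with $\kappa\in J$, and let $\theta=(s,\kappa')\in A_J$. Assumption~\ref{as:val} gives $\varphi(\kappa)\ge(1-L/m)\varphi(\kappa')$, and the same inequality for $\varphi+\psi$. Since $fx+vy=f(x-y)+(f+v)y$, type $\tau$ values the outcome of $\theta$ at no less than $(1-L/m)a(t)Q(\theta,\xi)$. By (D2), the payment is at most $a(2t)Q(\theta,\xi)$. So \eqref{eq:gap} yields
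\[
u_\tau(\theta,\xi)\ge\Big(\Delta-\frac Lm\,a(t)\Big)Q(\theta,\xi)\ge\frac\Delta2\,x(\theta,\xi).
\]
Apply \eqref{eq:clone}, average over $\kappa\in J$, and sum over $J$. By \eqref{eq:env2}, the expected share of the builders in the cells that are not sparse is at most
\[
\frac2\Delta\cdot\frac{eT}k\cdot m\,\bar U(t)\le\frac{16e}k .
\]
The expected number of builders in the sparse cells is at most $mTe^{-\sqrt T/32}$. By \eqref{eq:cs}, the expected share of the whole layer is therefore at most
\[
16e\,T^{-1/4}+\sqrt{mH}\,\sqrt T\,e^{-\sqrt T/64}.
\]

Let $T_0\ge64$, and sum this bound over the layers with $T\ge T_0$. Their values of $T$ form a geometric progression of ratio $2$. All other builders have standing at most $2mT_0$, and we apply \eqref{eq:cs} to them. The result is
\[
\alpha\le CT_0^{-1/4}+C\sqrt{mT_0H}.
\]
Taking $T_0$ to be a large constant multiple of $\alpha^{-4}$ gives $\cN\le C\alpha^{-4}m$.

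It remains to choose $m$ in the three cases. By \eqref{eq:convex},
\[
\frac{a(2t)}{a(t)}\le\frac{\lambda-2t}{\lambda-t}\le1-\frac t\lambda,
\]
so any $m\ge\sqrt{2L\lambda}$ satisfies \eqref{eq:gap}. In the exponential case, $a(t)$ is proportional to $\log(\lambda/t)$, and any $m\ge2L\log_2\lambda$ works. In the Pareto case, $a(t)=(\lambda/t)^{1/\nu}-1$, so $a(2t)\le2^{-1/\nu}a(t)$, and any $m\ge2L/(1-2^{-1/\nu})$ works.
\end{proof}

\subsection{An OFA that Attains the Bound}\label{sc42}
Consider the market
\begin{equation}\label{eq:market}
a\text{ uniform on }[0,1],\qquad f=\tfrac12a(3-\kappa),\qquad v=a\kappa .
\end{equation}
It satisfies our assumptions with $L=1/2$, and $v/f$ ranges over $[0,1]$. At equal capability, a builder that is better with the order is worse without it.

\begin{theorem}\label{thm:design}
Let $0<\delta<1$. In the market \eqref{eq:market}, for all sufficiently large $\lambda$, there is an admissible design with $\alpha\ge1-\delta$ and
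\[
\sum_ix_i^2\le C_\delta\,\lambda^{-1/2}\qquad\text{for every profile of types.}
\]
Hence the supremum of $\cN$ over admissible designs with $\alpha\ge1-\delta$ is of order $\sqrt\lambda$ in this market.
\end{theorem}

The proof is in Appendix~\ref{app:design}; here is the idea. The specialties are divided into order $\sqrt\lambda$ groups. Each group holds its own second-price auction for a small chance of building the block. A builder would like to enter several groups, and the OFA is used to prevent this.

The winner in each group receives the order about half of the times that it builds the block. This amount is adjusted by a Hilbert transform of statistics from the other groups, and the adjustment is priced at the winner's reported value of $v$. The price is exactly what the adjustment is worth to a truthful builder. A builder who enters two groups, however, on average gains order flow where it reported a high $v$, and loses the same amount where it reported a low $v$. It thus buys at a high price and sells at a low one, whatever its true type.

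\begin{remark}
{\em The design depends on $\lambda$, and it executes the order in only half of the blocks sold. It shows what the incentive constraints permit, and we do not propose it for deployment.}
\end{remark}

\section{Designs that Allow Losses}\label{sc5}

We now measure the cost of the no-loss condition. Say that a design has \emph{payments bounded by $B$} if it satisfies (D1), (D3) and $U\ge0$, and the payments of all reports add up to at most $B$ in every profile.

\begin{theorem}\label{thm:loss}
Suppose that the ratio is common and $F$ is uniform on $[0,1]$. Fix $B\ge5$.
\begin{enumerate}
\item Every design with payments bounded by $B$ has $\cN\le C_B\,\alpha^{-4/3}\lambda^{2/3}$.
\item For all sufficiently large $\lambda$, there is such a design with $\cN\ge c\lambda^{2/3}$, and with $\alpha\to1$ as $\lambda\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We first estimate the factor $\Lambda$ in Lemma~\ref{lem:clone}. The variable $\Lambda'=N\Lambda/T$ is the likelihood ratio of the law of $N+k$ with respect to that of $N$. The triangle inequality for total variation gives
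\[
\E|\Lambda'-1|\le k\,\E|N/T-1|\le k/\sqrt T .
\]
When $N\ge1$, we have $|\Lambda-1|\le2|\Lambda'-1|+2|N/T-1|$. For $N\ge T/2$ this follows from $\Lambda=\Lambda'T/N$, and for $N<T/2$ from $0\le\Lambda\le1$. Therefore
\begin{equation}\label{eq:tv}
\E\big[|\Lambda-1|\,\I(N\ge1)\big]\le4k/\sqrt T .
\end{equation}

Take a layer $A=(2t,4t]\times[0,1]$ as in the proof of Theorem~\ref{thm:two}. Let $P$ be its expected share, and let $\tau$ have standing $t$. Here $T=2t$ and $a(t)-a(2t)=t/\lambda$. The sum in \eqref{eq:clone0} is at most $B$ in absolute value. By \eqref{eq:mimic} and $U\ge0$, its mean is at least $Pt/\lambda$. By \eqref{eq:env2}, $U(\tau)\le4/\lambda$. So \eqref{eq:clone0} and \eqref{eq:tv} give
\[
P\le\frac8k+\frac{4Bk\lambda}{t^{3/2}}.
\]
If $\rho=t\lambda^{-2/3}\ge1$, the choice $k=\lceil\rho^{3/4}\rceil$ yields $P\le8(1+B)\rho^{-3/4}$. Sum over the layers with $\rho\ge\rho_0\ge1$, and apply \eqref{eq:cs} to the other builders:
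\[
\alpha\le C_B\,\rho_0^{-3/4}+\sqrt{4\rho_0\lambda^{2/3}H}.
\]
Now take $\rho_0$ to be a large multiple of $\alpha^{-4/3}$, depending on $B$.

(2) Sell the block and the order together, and measure money in units in which the pair is worth $a$. One such unit is at most two original units. Let $m=\lfloor\lambda^{2/3}/2\rfloor$. Any identity may enter a lottery, which a uniformly chosen entrant wins. The winner pays $b$ if there are more than $m$ entrants, and nothing otherwise. We choose $b$ so that, in equilibrium, the builders of standing at most $m$ enter once and the others stay out.

Let $N$ be Poisson with mean $m$. Against this strategy, $k$ entries earn
\[
\E\Big[\frac k{N+k}\Big](a-b\,\omega_k),
\]
where $\omega_k$ is the probability of paying, conditional on winning. Conditional on winning, the total number $n\ge1$ of entries has law proportional to $\PP(N=n)\prod_{j=1}^{k-1}(n-j)$. These laws increase with $k$ in the likelihood ratio order, so $\omega_k$ is nondecreasing. Explicitly,
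\[
\omega_1=\frac{\PP(N>m)}{1-e^{-m}},\qquad
\omega_2=\frac{(m-1)\PP(N>m)+m\PP(N=m)}{m-1+e^{-m}} .
\]
Since $\PP(N>m)\to1/2$ and $\sqrt{2\pi m}\,\PP(N=m)\to1$,
\[
\omega_2/\omega_1=1+\big(\sqrt{2/\pi}+o(1)\big)m^{-1/2}.
\]

Set $b=(1-m/\lambda)/\omega_1$. A single entry then has nonnegative utility exactly when the standing is at most $m$. Since $m/\lambda\le2^{-3/2}m^{-1/2}$ and $2^{-3/2}<\sqrt{2/\pi}$, we have $b\,\omega_2>1$ for large $\lambda$. So multiple entries lose money for every type, and the strategy is an equilibrium.

As $b\to2$, the payment is eventually below $5$ original units. Finally, $\alpha=1-e^{-m}$ and $H=\E[N^{-1}\I(N\ge1)]\le2/m$.
\end{proof}

\begin{remark}
{\em A lottery whose price rises with the number of bids appears in \cite{PMSM}. Here the price jumps above every builder's value at the expected number of entrants. Using such risky payments to detect deviations is in the spirit of \cite{CM}.}
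\end{remark}

\section{Conclusions}\label{sc6}

Table~\ref{tab} collects the optimal orders. With a common ratio, no admissible redesign of the two auctions removes the tendency to centralization found in \cite{MTY}. Polynomially many builders become possible if the OFA can exploit a suitable difference in specialties, or if builders accept the risk of loss.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Ratio $v/f$ & Payments & Optimal order of $\cN$\\
\hline
Common & No loss & $1$\\
Heterogeneous, as in \eqref{eq:market} & No loss & $\lambda^{1/2}$\\
Common & Bounded by a fixed $B\ge5$ & $\lambda^{2/3}$\\
\hline
\end{tabular}
\medskip
\caption{Effective number of builders, for uniform capabilities and designs that sell at least a fixed fraction of the blocks.}
\label{tab}
\end{table}

These results describe how decentralization scales with the size of the market. The constants in our proofs are too large to give numerical bounds for a market of a few dozen builders. The model also relies on a Poisson population, private independent types and free anonymous identities. It does not cover protocols that use reputation or verified identity.

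\appendix

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

The construction shrinks the prize when additional identities appear, a device also used in \cite{MD,PMSM}. Sell the block and the order together, and measure money so that the pair is worth $a$.

\smallskip
\paragraph{\textbf{The market}}
Let $n=\lceil\sqrt r\rceil+1$. For $0\le j\le n$, class $j$ consists of the capabilities in $[4^{-j},4^{1-j})$. Class $n+1$ is $[0,4^{-n})$. Each class contains $n$ builders on average, with uniformly distributed capabilities. Thus $\lambda=n(n+2)$, and the density is nonincreasing.

Put $z_0=e^{-n}$, $z_j=4^{-j}e^{-4n}$ for $1\le j\le n$, and $z_{n+1}=0$. Define prices by
\[
z_jp_j=\sum_{l=j}^n(z_l-z_{l+1})4^{-l},\qquad 0\le j\le n .
\]
Then $\frac34\,4^{-j}\le p_j\le4^{-j}$. Let $\ell_j(a)=z_j(a-p_j)$ for $j\le n$, and $\ell_{n+1}=0$. We have
\[
\ell_j(a)-\ell_{j+1}(a)=(z_j-z_{j+1})(a-4^{-j}).
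\]
So $V(a)=\max_j\ell_j(a)$ is attained at the class of $a$.

\smallskip
\paragraph{\textbf{The protocol}}
An identity submits either a bid of at least $1$, or a ticket with a label $j\in\{1,\dots,n\}$. If there is a bid, all tickets are void. The highest bid then wins, with ties broken at random. It pays the second-highest bid, or $p_0$ if it is alone.

If there is no bid, let $N_l$ be the number of tickets labeled $l$. A ticket labeled $j$ wins with probability
\[
4^{-j}\exp(-n2^{j+1-n})\,\I(N_j=1)\prod_{l=j+1}^n\big(1-2^{j+1-l}\big)^{N_l},
\]
where $0^0=1$. It pays $p_j$ upon winning. These probabilities add up to less than one.

\smallskip
\paragraph{\textbf{Equilibrium}}
Let class $0$ bid its value, let class $j\in\{1,\dots,n\}$ submit one ticket labeled $j$, and let class $n+1$ stay out. Against this strategy, a single ticket labeled $j$ wins with probability $z_j$. This follows from $\E(1-b)^{N_l}=e^{-nb}$ and $\sum_{l=j+1}^n2^{j+1-l}=2-2^{j+1-n}$. So the ticket earns $\ell_j(a)$.

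A builder who bids voids its own tickets, and additional bids only raise its price. Its best bid is $\max\{a,1\}$. This earns $\ell_0(a)$ if $a<1$, and at least $\ell_0(a)=V(a)$ otherwise. It remains to show that no collection of tickets earns more than $V(a)$.

Discard all tickets with a repeated label, which never win, and all tickets with $p_j\ge a$. This cannot lower the payoff. If at least two tickets remain, let $j<l$ be the two smallest labels. When $l=j+1$, ticket $j$ never wins and does not affect the others, so we discard it and repeat. We are left with at most one ticket, or with $l\ge j+2$.

In the latter case, $p_{j+1}\le p_j/3<a/3$ gives $V(a)\ge\ell_{j+1}(a)\ge\frac23az_{j+1}$. The payoff is then at most
\[
(1-2^{j+1-l})V(a)+a\sum_{i\ge l}z_i
\le\big(1-2^{j+1-l}+2\cdot4^{j+1-l}\big)V(a)\le V(a).
\]
So the strategy is an equilibrium, and (D1) holds by Remark~\ref{rem:rev}. Every winner pays between zero and its value, which gives (D2) and (D3).

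\smallskip
\paragraph{\textbf{The rank of the winner}}
The block is sold whenever class $0$ is nonempty, so $\alpha\ge1-e^{-n}$. A builder of class $n$ wins with probability $nz_n$, and this event is independent of $N_1+\dots+N_{n-1}$. That sum is Poisson with integer mean $n(n-1)\ge r$, so it is at least $r$ with probability at least $1/2$. Since $2\le n\le3\sqrt r$,
\[
\E\sum_{i>r}x_i\ge\tfrac12\,n\,4^{-n}e^{-4n}\ge e^{-6n}\ge e^{-18\sqrt r}.
\]
This proves the proposition. \qed

\section{Proof of Theorem~\ref{thm:design}}\label{app:design}

We use M.~Riesz's theorem \cite{Riesz} that the discrete Hilbert transform is bounded on $\ell^4$. That is, there is a constant $K_4$ such that every finitely supported real sequence $(b_l)$ satisfies
\begin{equation}\label{eq:riesz}
\sum_j\Big|\sum_{l\ne j}\frac{b_l}{j-l}\Big|^4\le K_4^4\sum_l|b_l|^4 .
\end{equation}

Let $\mu=\log(3/\delta)>1$ and $\gamma=\delta/(3\mu)<1/3$. Fix $\beta>0$ with $\beta\mu\le1/4$ and $2(K_4+1)^2\beta^2\mu^2\le\delta/3$. Put
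\[
n=\Big\lfloor\Big(\frac{\beta\gamma e^{-4\mu}}{12\mu}\,\lambda\Big)^{1/2}\Big\rfloor,\qquad
\varepsilon=\frac n\lambda,\qquad D=n\Big(1+\frac\delta3\Big),
\]
and assume $\lambda$ is large enough that $n\ge2$. Then
\begin{equation}\label{eq:par}
6\varepsilon\mu\le\frac{\beta\gamma e^{-4\mu}}{2n},\qquad\text{and in particular}\quad\varepsilon\mu\le\frac\gamma{2n}\le\frac12 .
\end{equation}
The \emph{score} of a type is $\sigma=s/n$, so that $a=1-\varepsilon\sigma$. In the market \eqref{eq:market},
\begin{equation}\label{eq:value}
fx+vy=\tfrac32\,ax+v\,(y-x/2).
\end{equation}

\smallskip
\paragraph{\textbf{The design}}
For $1\le j\le n$, the cell $A_j$ consists of the types with $\sigma<\mu$ and $\kappa\in[\frac{j-1}n,\frac jn)$, the last interval being closed. Its \emph{edge} $A_j'$ is the part with $\kappa\ge(j-\gamma)/n$. Reports outside the cells are ignored.

For $j\ge2$, let $\chi_j$ be the indicator that $A'_{j-1}$ contains no report. Let $\chi_1$ be an independent Bernoulli variable of mean $e^{-\gamma\mu}$. Cell $j$ will be served only if $\chi_j=1$. This prevents two almost identical reports from winning on the two sides of a boundary.

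Let $\sigma_j^{(1)}\le\sigma_j^{(2)}$ be the two smallest scores reported in $A_j$, a missing score being set to $\mu$. The \emph{leader} of a nonempty cell is the report with the smallest score. Ties go to the smallest specialty, and are then broken at random. For $l\ne j$, define
\[
g_{jl}=\I\big(\sigma_l^{(1)}<\mu\big)-\big(1-\gamma\,\I(l=j-1)\big)\,\sigma_l^{(1)},
\qquad Z_{jl}=\frac{\beta\,\chi_l\,g_{jl}}{j-l},
\]
and
\[
Z_j=\sum_{l\ne j}Z_{jl},\qquad W_j=1+2Z_j^2-2\sum_{l\ne j}Z_{jl}^2 .
\]
If $\chi_j=1$, the leader of $A_j$, with reported order value $\hat v$, receives
\[
x=\frac{W_j}D,\qquad y=\frac{W_j/2+Z_j}D,\qquad
p=\frac{\frac32\big(1-\varepsilon\sigma_j^{(2)}\big)W_j+\hat vZ_j}D .
\]
All other reports receive and pay nothing. The design is the average of this rule over $\chi_1$ and the tie-breaking.

By \eqref{eq:value}, if this leader belongs to a builder with true score $\sigma$ and true order value $v$, the builder gains
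\begin{equation}\label{eq:gain}
\frac1D\Big[\tfrac32\,\varepsilon\big(\sigma_j^{(2)}-\sigma\big)W_j+(v-\hat v)Z_j\Big].
\end{equation}

\begin{lemma}\label{lem:feas}
The rule is a design satisfying (D2) and (D3). For every profile, $\sum_ix_i^2\le1/n$.
\end{lemma}

\begin{proof}
Since $|g_{jl}|\le\mu$,
\begin{equation}\label{eq:diag}
\sum_{l\ne j}Z_{jl}^2\le\frac{\pi^2}3\beta^2\mu^2\le\frac14 .
\end{equation}
So $W_j\ge\frac12+2Z_j^2\ge2|Z_j|$, which gives $0\le y\le x$.

The sequence $(Z_j)$ is the Hilbert transform of a sequence of $n$ terms bounded by $\beta\mu$, plus a correction bounded by $\beta\mu$ that comes from $l=j-1$. By \eqref{eq:riesz}, $\|Z\|_4\le(K_4+1)\beta\mu\,n^{1/4}$. Hence
\[
\|W\|_2\le\sqrt n+2\|Z\|_4^2\le D/\sqrt n .
\]
This gives $\sum_jW_j/D\le1$ and $\sum_j(W_j/D)^2\le1/n$. Both bounds are preserved by averaging.

Condition (D2) follows from \eqref{eq:gain} with $\hat v=v$ and $\sigma=\sigma_j^{(1)}$. For (D3), we have $Dp\ge\frac34W_j-|Z_j|\ge0$, by \eqref{eq:par} and $0\le\hat v\le1$.
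\end{proof}

To prove (D1), fix a finite set of reports by one builder, the \emph{deviator}, facing truthful rivals $\eta$. Let $w_l$ be the indicator that the deviator owns the leader of $A_l$. The statistic $g_{jl}$ is chosen to be an unbiased estimator of $w_l$, although the protocol cannot observe $w_l$.

\begin{lemma}\label{lem:unbiased}
Let $j\ne l$, and let $Y$ be a bounded function of $\chi_1$ and of the rivals outside $A_l$. Then
\[
\E[Y\chi_jg_{jl}]=\E[Y\chi_jw_l].
\]
\end{lemma}

\begin{proof}
Suppose first that $l\ne j-1$. Then $Y\chi_j$ is independent of the rivals in $A_l$. Their smallest score has the law of $\min\{S,\mu\}$, where $S$ is exponential with rate $1$. If the deviator has no report in $A_l$, then
\[
\E g_{jl}=\PP(S<\mu)-\E\min\{S,\mu\}=0=\E w_l .
\]
If its smallest score there is $\hat\sigma<\mu$, then
\[
\E g_{jl}=1-\E\min\{S,\hat\sigma\}=e^{-\hat\sigma}=\E w_l .
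\]

Now let $l=j-1$. If the deviator has a report in $A_l'$, both sides vanish. Otherwise, condition on $\chi_j=1$. The rate of $S$ becomes $1-\gamma$, which is also the coefficient of $\sigma_l^{(1)}$ in $g_{jl}$. The same computation applies.
\end{proof}

Let $\mathcal I$ be the set of cells $j$ such that the deviator has a report in $A_j$ and, if $j\ge2$, none in $A_{j-1}'$. Put $k=|\mathcal I|$. For $l\notin\mathcal I$ we have $w_l\chi_l=0$. So Lemma~\ref{lem:unbiased}, applied to $Y\chi_l$, gives
\begin{equation}\label{eq:zero}
\E[Y\chi_jZ_{jl}]=0\qquad\text{if }l\notin\mathcal I\text{ and }Y\text{ does not depend on the rivals in }A_l .
\end{equation}

\begin{lemma}\label{lem:weight}
For $j\in\mathcal I$, there is a random variable $W_j'\in[\frac12,k]$ such that
\[
\E[Y\chi_jW_j]=\E[Y\chi_jW_j']
\]
for every bounded function $Y$ of the rivals in $A_j$. For any $j$ with $\mathcal I\subset\{j\}$, the identity holds with $W_j'=1$.
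\end{lemma}

\begin{proof}
We have $W_j=1+4\sum_{l<l'}Z_{jl}Z_{jl'}$, where both indices differ from $j$. The variable $Z_{jl}$ depends only on the cells $l-1$ and $l$, and on $\chi_1$ if $l=1$. By \eqref{eq:zero}, the expectation $\E[Y\chi_jZ_{jl}Z_{jl'}]$ vanishes if $l'\notin\mathcal I$. It also vanishes if $l\notin\mathcal I$ and $l\ne l'-1$.

Let $\mathcal I_j$ be the set of cells $l\ne j$ such that $l$ or $l+1$ lies in $\mathcal I\setminus\{j\}$. Only pairs inside $\mathcal I_j$ can contribute, so we may take
\[
W_j'=1+2\Big(\sum_{l\in\mathcal I_j}Z_{jl}\Big)^2-2\sum_{l\in\mathcal I_j}Z_{jl}^2 .
\]
If $\mathcal I\subset\{j\}$, then $\mathcal I_j$ is empty. If $j\in\mathcal I$, then $|\mathcal I_j|\le2(k-1)$, and the bounds follow from \eqref{eq:diag} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Let the deviator have true score $\sigma$ and true order value $v$. For $j\in\mathcal I$, let $\hat v_j$ be the order value of its best report in $A_j$. By \eqref{eq:gain}, its expected utility is $(\Pi_1+\Pi_2)/D$, where
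\[
\Pi_1=\tfrac32\,\varepsilon\sum_{j\in\mathcal I}\E\big[w_j\chi_j\big(\sigma_j^{(2)}-\sigma\big)W_j\big],
\qquad
\Pi_2=\sum_{j\in\mathcal I}(v-\hat v_j)\,\E[w_j\chi_jZ_j].
\]

With $S$ exponential of rate $1$, put
\[
\Pi^*=\tfrac32\,\varepsilon\,e^{-\gamma\mu}\,\E\big(\min\{S,\mu\}-\sigma\big)^+\le\tfrac32\,\varepsilon\mu .
\]
When $w_j=1$, the score $\sigma_j^{(2)}$ is at most the rivals' smallest score in $A_j$. For $j\in\mathcal I$, the variable $\chi_j$ is independent of the rivals in $A_j$ and has mean $e^{-\gamma\mu}$. Lemma~\ref{lem:weight} therefore gives
\begin{equation}\label{eq:pi1}
\Pi_1\le k^2\,\Pi^* .
\end{equation}
It also shows that $\Pi_1=\Pi^*$ for a single truthful report.

Next, let $\omega_{jl}=\E[w_j\chi_jw_l\chi_l]$, which is symmetric in $j$ and $l$. Lemma~\ref{lem:unbiased} with $Y=w_j\chi_l$ gives $\E[w_j\chi_jZ_{jl}]=\beta\omega_{jl}/(j-l)$. The kernel $1/(j-l)$ is antisymmetric, so the true value $v$ cancels:
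\begin{equation}\label{eq:pi2}
\Pi_2=-\beta\sum_{\substack{j,l\in\mathcal I\\ j<l}}\omega_{jl}\,\frac{\hat v_l-\hat v_j}{l-j}.
\end{equation}
In particular $\Pi_2=0$ when $k\le1$. So truthful reporting earns $\Pi^*/D\ge0$, and no deviation with $k\le1$ earns more.

Suppose that $k\ge2$, and let $j<l$ belong to $\mathcal I$. The deviator is served in both cells if there is no rival in them or in the two preceding edges, where for $j=1$ we require $\chi_1=1$ instead. Hence $\omega_{jl}\ge e^{-4\mu}$.

The specialties of its two best reports differ by at least $\gamma(l-j)/n$. For $l=j+1$, this holds because $l\in\mathcal I$ means that it has no report in $A_j'$. For $l\ge j+2$, they differ by at least $(l-j-1)/n\ge(l-j)/(2n)$. Every type in a cell has $\kappa-\varepsilon\mu\le v\le\kappa$. So \eqref{eq:par} gives $\hat v_l-\hat v_j\ge\gamma(l-j)/(2n)$.

Since $k^2\le4\binom k2$, we conclude from \eqref{eq:pi1}, \eqref{eq:pi2} and \eqref{eq:par} that
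\[
\Pi_1+\Pi_2\le\binom k2\Big(6\varepsilon\mu-\frac{\beta\gamma e^{-4\mu}}{2n}\Big)\le0 .
\]
This proves (D1). By Lemma~\ref{lem:feas}, the design is admissible, and $\sum_ix_i^2\le1/n\le C_\delta\lambda^{-1/2}$.

Finally, apply Lemma~\ref{lem:weight} with no deviator and $Y=\I(\eta(A_j)\ge1)$:
\[
\alpha=\frac nD\,(1-e^{-\mu})\,e^{-\gamma\mu}\ge\Big(1-\frac\delta3\Big)^3\ge1-\delta .
\]
Hence $\cN\ge(1-\delta)^2n$. The matching upper bound is Theorem~\ref{thm:two}(1).
\end{proof}

\end{document}
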